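# The sample complexity of PAC-learning halfspaces under the uniform distribution with a short list of outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within a constant factor, how many uniformly distributed examples are needed to PAC-learn halfspaces in $n$ dimensions if the output must lie in a list of $L\ge n^2$ hypotheses that depends only on the target. For $L,1/\delta\le e^n$ the answer is $\Theta\big(n^{3/2}\sqrt{\log(L/\delta)}/(\varepsilon\log L)\big)$.

*Keywords:* Sample complexity; PAC-learning; Halfspaces; List replicability; Covers

## 1. Introduction

A PAC learner receives random examples labeled by an unknown target. With probability at least $1-\delta$, it must return a hypothesis with error at most $\varepsilon$. Long [18] proved that $O((n+\log\frac1\delta)/\varepsilon)$ examples suffice when the target is a halfspace through the origin of $\mathbb R^n$ and the examples are uniform on the sphere. This is optimal [17].

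His learner has a second property, which serves in [18] only as a tool. It selects from a fixed cover of the halfspaces, and at most $2^{O(n)}$ members of that cover are within $\varepsilon$ of any target. Each target therefore has a list of $2^{O(n)}$ accurate hypotheses that contains the output with probability $1-\delta$.

We ask whether the list has to be this long, and how many examples it costs to shorten it to $L$. Write
$$\lambda=\ln\frac1\delta,\qquad \ell=\min\{n,\ln L\},\qquad \kappa=\min\Big\{\ell,\ \ln\Big(2+\frac\lambda n\Big)\Big\}.$$
We show that for $L\ge n^2$ the number of examples needed is
$$\Theta\left(\frac{n+\lambda}{\varepsilon}\left(\sqrt{\frac n\ell}+\frac1\ell\sqrt{\frac{n\min\{\lambda,n\}}{\kappa}}\right)\right).\tag{1}$$
In particular, every learner that matches the bound of [18] needs lists of length $2^{\Omega(n)}$. For $\delta\ge e^{-n}$ and for $\delta\to0$, respectively, (1) becomes
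$$\Theta\left(\frac{n^{3/2}\sqrt{\ell+\lambda}}{\varepsilon\ell}\right)\qquad\text{and}\qquad\Theta\left(\frac\lambda\varepsilon\left(\sqrt{\frac n\ell}+\frac n{\ell^{3/2}}\right)\right).$$

The established way to obtain a short list is to round the output of a more accurate learner. Any black-box rounding rule loses a factor $\Omega(n/\log L)$ in accuracy [20]. For polynomial lists and constant $\delta$, that approach needs $\Omega(n^2/(\varepsilon\log n))$ examples, whereas (1) is $\Theta(n^{3/2}/(\varepsilon\sqrt{\log n}))$.

Our learners use a cover that is spread more evenly than the one in [18]. The first exploits the fact that an estimate errs in a random direction. The second, for very small $\delta$, finds one member of the cover that is close to all hypotheses fitting the sample. The lower bounds exhibit sets of targets that the sample cannot distinguish and whose lists have little in common.

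Section 2 collects definitions and standard facts, Section 3 proves (1), and Section 4 discusses earlier work.

## 2. Preliminaries

### 2.1. Learning with a list

Let $S$ be the unit sphere of $\mathbb R^n$, let $\sigma$ be its uniform distribution, and put $N=n-1$. For $w\in S$, let $h_w$ be the indicator of $\{x:w\cdot x\ge0\}$. A hypothesis is any measurable $h:S\to\{0,1\}$, and its error for the target $w$ is $\sigma(h\ne h_w)$. The error of $h_v$ is $\angle(v,w)/\pi$.

Learners are measurable and may be randomized. A learner *$(\varepsilon,\delta,L)$-learns from $m$ examples* if every $w\in S$ has a list $\Lambda_w$ of at most $L$ hypotheses such that

- each member of $\Lambda_w$ has error at most $\varepsilon$, and
- given $m$ independent points from $\sigma$ labeled by $h_w$, the learner outputs a member of $\Lambda_w$ with probability at least $1-\delta$.

The list may not depend on the learner's coins.

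The letters $c,C$, with or without subscripts, denote positive absolute constants. Throughout, $n$ is sufficiently large, $\varepsilon$ and $\delta$ are sufficiently small, and $L\ge n^2$. Thus $\ell\ge2\ln n$.

### 2.2. Caps and random directions

Let $\mathrm{Cap}(v,r)=\{u\in S:\angle(u,v)\le r\}$, and write $\sigma(r)$ for its measure. Let $T$ be one coordinate of a uniformly random unit vector in $\mathbb R^N$. If $\angle(u,v)=\theta$ and $v'$ is obtained by moving $v$ through an angle $\alpha$ in a uniformly random direction, then, in distribution,
$$\cos\angle(u,v')=\cos\alpha\cos\theta+T\sin\alpha\sin\theta.\tag{2}$$

**Lemma 1.**

(a) *$\sigma(r)\le r^N/2$, and $\sigma(R)\le(R/r)^N\sigma(r)$ for $R\ge r$.*

(b) *A $\zeta$-separated set has at most $(1+2R/\zeta)^N$ points in any cap of radius $R$.*

(c) *$\Pr(T\ge z)\le e^{-Nz^2/2}$ for $z\ge0$, and $\Pr(T\ge z)\ge e^{-CNz^2}$ for $N^{-1/2}\le z\le1/2$.*

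**Lemma 2.** *Let $v_1,\dots,v_k\in\mathrm{Cap}(w,D)$ with $D\le\pi/4$. The set on which some $h_{v_i}$ differs from $h_w$ has measure at most $3D\sqrt{\ln(k+1)}$. If the $v_i$ are $\Delta$-separated, it has measure at least $c\min\{1,\Delta\sqrt{\ln k}\}$.*

Both lemmas are proved in Appendix A.

### 2.3. Two inequalities in $\mathbb R^N$

Write $B_\rho$ for the ball of radius $\rho$ about the origin of $\mathbb R^N$, and $|\cdot|$ for volume.

*Riesz's rearrangement inequality* [16, Theorem 3.7] concerns sets $U,Y,E$ of finite volume. If $z$ and $y$ are independent and uniform in $U$ and $Y$, then $\Pr(z+y\in E)$ does not decrease when the three sets are replaced by centered balls of the same volumes.

*Šidák's inequality* [19] says that a centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

## 3. PAC-learning halfspaces with a short list

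Put
$$M_1=(n+\lambda)\sqrt{\frac n\ell},\qquad M_2=M_1\sqrt{\frac{\min\{\lambda,n\}}{\ell\kappa}}.$$

**Theorem 3.** *There are constants $n_0$ and $c_0>0$ such that for all $n\ge n_0$, all $0<\varepsilon,\delta\le c_0$ and all $L\ge n^2$, the least number of examples from which halfspaces can be $(\varepsilon,\delta,L)$-learned is $\Theta((M_1+M_2)/\varepsilon)$. The implied constants are absolute. The upper bound is attained by learners that output halfspaces.*

Note that $M_2=\Theta(n^{3/2}\sqrt\lambda/\ell)$ for $\lambda\le n$, and $M_2=\Theta(n\lambda/(\ell\sqrt\kappa))$ for $\lambda\ge n$. We need the following forms of the Chernoff and Bernstein bounds (see [5]).

**Lemma 4.** *If $X$ is binomial or Poisson with mean $\mu$, and $z>0$, then*
$$\Pr(X\le\mu/2)\le e^{-\mu/8},\qquad \Pr(X\ge z)\le(e\mu/z)^z,\qquad \Pr(|X-\mu|>\mu/2+z)\le2e^{-z/5}.$$

### 3.1. An evenly spread cover

Set
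$$r=\varepsilon,\qquad \Delta=\frac{r\ell}{100n},\qquad K=e^{2\ell/3},\qquad K_0=e^{3\ell/5}.$$
Lemma 5 of [18] controls the number of cover points in a cap up to a factor $2^{O(n)}$. We need to control it up to a constant factor. We also need nearby caps to contain almost the same points.

**Lemma 5.** *There is a finite $G\subset S$ such that, for every $w\in S$:*

(a) *$\mathrm{Cap}(w,r)$ contains at least $K/4$ points of $G$;*

(b) *for $r\le R\le2r$, $\mathrm{Cap}(w,R)$ contains at most $3K(R/r)^N$ points of $G$;*

(c) *if $\angle(v,w)\le D$ and $0<D^2\le r\Delta/4$, then $\mathrm{Cap}(w,r)\setminus\mathrm{Cap}(v,r+\Delta)$ contains at most $3K\exp(-N\Delta^2/(128D^2))+K_0$ points of $G$.*

**Proof.** Let $\zeta=r/(10n)$ and fix a maximal $\zeta$-separated set. A *grid cap* has its center in this set, and its radius is a multiple of $\zeta$ that is at most $3r$. For $r\le R\le2r$, every $\mathrm{Cap}(w,R)$ lies in a grid cap contained in $\mathrm{Cap}(w,R+3\zeta)$. It also contains a grid cap that contains $\mathrm{Cap}(w,R-3\zeta)$. A *test set* is a grid cap or a difference of two intersecting grid caps.

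Let $G$ be a Poisson process with intensity $K\sigma/\sigma(r)$. Call a test set *bad* if its number of points differs from its mean $\mu$ by more than $\mu/2+K_0$. This has probability at most $2e^{-K_0/5}$, and the event is independent of the process outside the test set. By Lemma 1(b), a test set meets at most $(Cn)^{2n}$ others. Since $K_0\ge n^{6/5}$,
$$e\cdot2e^{-K_0/5}\big((Cn)^{2n}+1\big)\le1.$$
The Lovász local lemma therefore gives a realization with no bad test set.

We have $(1-3\zeta/r)^N\ge0.7$, $(1+3\zeta/r)^N\le1.35$ and $K_0\le K/10$. Together with Lemma 1(a), these give (a) and (b).

For (c), let $r'=r+3\zeta$. Since $12\zeta\le\Delta$, the set in question lies in a test set contained in $\mathrm{Cap}(w,r')\setminus\mathrm{Cap}(v,r'+\Delta/2)$. Let $g$ be uniform in $\mathrm{Cap}(w,r')$. By (2),
$$\cos\angle(g,v)\ge\cos r'-D^2/2-Dr'\max\{-T,0\}.$$
On the other hand, $\cos(r'+\Delta/2)\le\cos r'-r'\Delta/4$. So $\angle(g,v)>r'+\Delta/2$ forces $-T\ge\Delta/(8D)$. The test set thus has mean at most $1.35K\exp(-N\Delta^2/(128D^2))$, which proves (c). □

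Both learners use the lists
$$\Lambda_w=\{h_g: g\in G\cap\mathrm{Cap}(w,r+3\Delta)\}.$$
Each member has error at most $2r/\pi\le\varepsilon$. By Lemma 5(b), there are at most $3Ke^{3\ell/100}\le e^\ell\le L$ members.

### 3.2. Two learners

**Lemma 6.** *Let $\lambda'=\min\{\lambda,n\}$. Then $O\big((n+\lambda)\sqrt{n(\ell+\lambda')}/(\varepsilon\ell)\big)$ examples suffice.*

**Proof.** Let $D=\frac{\Delta}{10}\sqrt{n/(\ell+\lambda')}$, so that $D\le r$. Apply a uniformly random orthogonal map to the examples. Run the learner of [18, Theorem 2] with accuracy $D/\pi$ and confidence $\delta/2$, and map the resulting unit normal back to obtain $\hat w$. This takes $O((n+\lambda)/D)$ examples. Output $h_g$, where $g$ is uniform in $G\cap\mathrm{Cap}(\hat w,r)$.

With probability at least $1-\delta/2$, we have $\angle(\hat w,w)\le D$, and hence $\angle(g,w)\le r+D\le 2r$. If $\lambda\ge n$, then $D\le\Delta$ and we are done.

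Suppose $\lambda<n$. The law of $\hat w$ is invariant under orthogonal maps that fix $w$, so (2) applies. Fix $g\in G$ at angle $\theta\in(r,2r]$ from $w$. If $\angle(\hat w,w)\le D$ and $\angle(\hat w,g)\le r$, then
$$TD\sin\theta\ge\cos r-\cos\theta\ge\tfrac12(\theta-r)\sin\theta.$$
By Lemmas 1(c) and 5(a), the probability that $\angle(\hat w,w)\le D$ and $g$ is selected is at most
$$\frac4K\exp\left(-\frac{N(\theta-r)^2}{8D^2}\right).$$

As in [18], we sum over layers. At most $3Ke^{(j+1)\ell/100}$ of these points have $r+j\Delta<\theta\le r+(j+1)\Delta$. The probability of leaving the list is therefore at most
$$\frac\delta2+12\sum_{j\ge1}e^{(j+1)\ell/100-6j^2(\ell+\lambda)}\le\delta.\qquad\square$$

A sample agrees with one given hypothesis at angle $\Delta$ from the target with probability $e^{-\Theta(m\Delta)}$. To defeat the next learner it must nearly agree with many well separated hypotheses at once. By Lemma 2, this is much less likely.

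**Lemma 7.** *Let $t=\frac1{30}\min\{\kappa,n/\ell\}$. There is a constant $t_0$ such that, if $t\ge t_0$, then $O\big(n\lambda/(\varepsilon\ell\sqrt t)\big)$ examples suffice.*

**Proof.** Choose a large constant $C_1$, and then take $t_0$ large in terms of $C_1$. Set
$$k=\lfloor e^t\rfloor,\qquad D=\Delta\sqrt t,\qquad m=\Big\lceil\frac{C_1\lambda}D\Big\rceil,\qquad \eta=\frac{De^{-2k-1}}{C_1k}.$$
Then $\eta\le\Delta$ and $D^2\le r\Delta/4$. Also $3k^2n\le\lambda$, because $k^{30}\le2+\lambda/n$.

Fix a maximal $\eta$-separated set $F\subset S$. By Lemma 1(b), for $j\geq1$ any cap of radius $jD$ contains at most $j^Ne^{3kn}$ points of $F$.

Let $V$ be the set of $v\in F$ for which $h_v$ makes at most $\lambda/k$ mistakes on the sample. The learner outputs $h_g$ for the first $g\in G$ with $V\subseteq\mathrm{Cap}(g,r+2\Delta)$. If there is no such $g$, it outputs an arbitrary halfspace. We consider three events.

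(i) *$V$ contains a point within angle $\eta$ of $w$.* The point of $F$ nearest to $w$ makes at most $C_1\lambda\eta/D$ mistakes in expectation. By Lemma 4, it lies outside $V$ with probability at most $(e^{-2k})^{\lambda/k}=e^{-2\lambda}$.

(ii) *$V\subseteq\mathrm{Cap}(w,D)$.* For $j\ge1$, at most $(j+1)^Ne^{3kn}\le e^{2j\lambda}$ points of $F$ have angle in $(jD,(j+1)D]$ from $w$. Each makes at least $32j\lambda$ mistakes in expectation, so it lies in $V$ with probability at most $e^{-4j\lambda}$. Hence (ii) fails with probability at most $2e^{-2\lambda}$.

(iii) *$V\cap\mathrm{Cap}(w,D)$ has no $\Delta$-separated subset of size $k$.* There are at most $e^{3k^2n}\le e^\lambda$ candidate subsets. For each, Lemma 2 shows that the expected number of examples misclassified by some member is at least $cC_1\lambda\ge32\lambda$. If the subset lies in $V$, the actual number is at most $\lambda$. Hence (iii) fails with probability at most $e^{-3\lambda}$.

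All three events hold with probability at least $1-4e^{-2\lambda}\ge1-\delta$. Assume that they do, and let $V_0$ be a maximal $\Delta$-separated subset of $V$. It has fewer than $k$ points.

We have $t\le\ell/30$ and $t^2\le n/900$. By Lemma 5(c), each $v\in V_0$ is at angle more than $r+\Delta$ from at most
$$3Ke^{-N/(128t)}+Ke^{-\ell/15}\le4Ke^{-2t}$$
points of $G\cap\mathrm{Cap}(w,r)$. Since $4kKe^{-2t}<K/4$, some point of $G$ is within $r+\Delta$ of all of $V_0$. That point is within $r+2\Delta$ of all of $V$.

The learner therefore finds some $g$ with $V\subseteq\mathrm{Cap}(g,r+2\Delta)$. By (i), $\angle(g,w)\le r+3\Delta$. □

### 3.3. Targets with no common hypothesis

From now on, fix any learner that $(\varepsilon,\delta,L)$-learns from $m$ examples.

The probability of any particular output is continuous in $w$. So only countably many hypotheses have positive probability for some target. We may take $\Lambda_w$ to consist of the $L$ likeliest accurate ones (or all of them, if there are fewer), breaking ties by a fixed enumeration. The sets $A_h=\{w:h\in\Lambda_w\}$ are then Borel.

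Every point lies in at most $L$ of these sets. By the triangle inequality, each has angular diameter at most
$$a=2\pi\varepsilon.$$
Fix a point $o_h$ in each nonempty $A_h$.

**Lemma 8.** *Suppose that $w_1,\dots,w_k\in\mathrm{Cap}(w_0,D)$ and $\Lambda_{w_0}\cap\dots\cap\Lambda_{w_k}=\emptyset$. If $p=3D\sqrt{\ln(k+1)}\le1/2$ and $\lambda\ge2\ln(k+1)$, then $m\ge\lambda/(4p)$.*

**Proof.** Run the learner on all $k+1$ targets with the same points and coins. By Lemma 2, the labels coincide with probability at least $(1-p)^m\ge e^{-2pm}$. In that case some run fails. Hence $(k+1)\delta\ge e^{-2pm}$. □

**Lemma 9.** *$m=\Omega(M_1/\varepsilon)$, and $m\ge\lambda$.*

**Proof.** Let $D=10a\sqrt{\ell/n}$, which is at most $1/12$. We claim that a uniformly random pair $w,w'$ at a fixed angle $\alpha\ge D$ satisfies
$$\Pr(\Lambda_w\cap\Lambda_{w'}\ne\emptyset)\le1/4.\tag{3}$$
If $\alpha>a$, the lists are always disjoint. Otherwise $\ell<n$, so $L=e^\ell$. The pair is exchangeable, so
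$$\Pr(w,w'\in A_h)\le2\Pr\big(w\in A_h\text{ and }\angle(w',o_h)\le\angle(w,o_h)\big).$$
Given $w$ with $\angle(w,o_h)=\theta\in(0,a]$, (2) shows that the last condition requires
$$T\ge\frac{\tan(\alpha/2)}{\tan\theta}\ge\frac D{4a}.$$
Summing over $h$ bounds the left side of (3) by $2L\exp(-ND^2/(32a^2))\le2e^{-2\ell}$. This proves the claim.

In particular, some two targets at angle $D$ have disjoint lists. Lemma 8 gives $m\ge\lambda/(12D)\ge\lambda$.

Next draw $w$ from $\sigma$. The hyperplanes orthogonal to the $m$ sample points cut $S$ into at most $2(e(m+N)/N)^N$ cells [10]. Draw $w'$ uniformly from the cell of $w$. It is uniform on $S$, it is independent of the unlabeled sample, and it gives the same labels as $w$. So the output lies in both lists with probability at least $1-2\delta$.

The law of $(w,w')$ is orthogonally invariant, so (3) implies $\Pr(\angle(w,w')<D)\ge1/2$. Given the sample points, each cell contributes at most $\sigma(D)$ to this probability. Hence $(e(m+N)D/N)^N\ge1/2$, and so $m\ge N/(12D)$. □

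**Lemma 10.** *If $\lambda\ge n$, then $m=\Omega\big(n\lambda/(\varepsilon\ell^{3/2})\big)$.*

**Proof.** For $\ell>\sqrt n$ this follows from Lemma 9. Assume $\ell\le\sqrt n$, and let $D=8a\ell/n$.

Let $\Psi_h$ move each point of $A_h\setminus\{o_h\}$ directly away from $o_h$ through the angle $D$. This map is injective. At angle $\theta\le a$ from $o_h$, its Jacobian is
$$\left(\frac{\sin(\theta+D)}{\sin\theta}\right)^{N-1}\ge\Big(1+\frac D{2a}\Big)^{N-1}\ge2L.$$
So $\{w\in A_h:\Psi_h(w)\in A_h\}$ has measure at most $\sigma(A_h)/(2L)$. Together these sets cover at most half of $S$.

Take $w$ outside their union and different from every $o_h$. Then $h\notin\Lambda_{\Psi_h(w)}$ for each $h\in\Lambda_w$. Hence $w$ and the at most $L$ points $\Psi_h(w)$ have no hypothesis common to their lists. Lemma 8 gives $m=\Omega(\lambda/(D\sqrt\ell))$. □

### 3.4. A volume argument

The remaining bound uses the whole set of targets consistent with the sample. We first give the learner extra examples, so that the problem becomes translation invariant.

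For $u\in\mathbb R^N$, let $w(u)$ be the unit vector in the direction $(1,u)$. Put $B=B_1$ and $E_h=\{u\in B:w(u)\in A_h\}$. On $B$ we have $\|u-u'\|\le2\angle(w(u),w(u'))$. Therefore
$$|E_h|\le|B_{2a}|,\qquad \sum_h|E_h|\le L|B|.\tag{4}$$
For a set $Y$ of finite positive volume, define
$$\Phi(Y)=\frac1{|B|}\int_{\mathbb R^N}\inf_h\Pr_{y\in Y}(z+y\in B\setminus E_h)\,dz,$$
where $y$ is uniform in $Y$. If $Y\subseteq Z$, then $\Phi(Z)\ge\frac{|Y|}{|Z|}\Phi(Y)$.

Let $\Pi$ be a Poisson process of points $(x_0,x')\in\mathbb R\times\mathbb R^N$. Its intensity is $\tau$ times the product of Lebesgue measure and standard Gaussian measure. The hyperplanes $\{u:x_0+u\cdot x'=0\}$ divide $\mathbb R^N$ into convex cells. The law of this tessellation is translation invariant, because each map $(x_0,x')\mapsto(x_0-z\cdot x',x')$ preserves the intensity.

Let $Z$ be the cell containing the origin. Then
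$$\Pr(y\in Z)=\exp\big(-\tau\sqrt{2/\pi}\,\|y\|\big).\tag{5}$$
In particular, all cells have finite volume almost surely.

**Lemma 11.** *If $\tau\ge4m$, then $\mathbb E\,\Phi(Z)\le2\delta$.*

**Proof.** Keep each point of $\Pi$ with probability $e^{-x_0^2/2}$. This leaves a Poisson number, with mean at least $10m$, of independent standard Gaussian vectors. Since $m\ge\lambda$, there are at least $m$ of them except with probability $\delta$. Choose $m$ of them at random, normalize them, label them by $w(u)$, and run the learner. For every $u$, this procedure fails with probability at most $2\delta$.

Fix $\Pi$ and all coins. Targets in the interior of the same cell $Q$ lead to the same result. If $Q_z$ denotes the cell containing $z$, the failing targets in $B$ therefore have volume at least
$$\sum_Q\inf_h|Q\cap B\setminus E_h|=\int_{\mathbb R^N}\inf_h\frac{|Q_z\cap B\setminus E_h|}{|Q_z|}\,dz.$$
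Take expectations, and use the fact that $Q_z$ has the law of $z+Z$. □

The next lemma bounds $\Phi$ from below, whatever the shape of the cell.

**Lemma 12.** *There are constants $c_2>0$ and $C_2\ge1$ with the following property. Let $\ell\le s\le N/4$ and $b=\ell/\sqrt{Ns}$. If $Y\subseteq B_{c_2b}$ and $|Y|\ge|B_{30ab}|$, then $\Phi(Y)\ge e^{-C_2s}$.*

**Proof.** Here $L=e^\ell$. Let $B'=B_{1-\ell/N}$, so that $|B'|\ge L^{-2}|B|$. The infimum in the definition of $\Phi$ is attained, because $\sum_h\Pr(z+y\in E_h)\le L$. Partition $B'$ into sets $U_h$ according to the first $h$ that attains it. Then
$$|B|\,\Phi(Y)\ge\sum_h\int_{U_h}\Pr_y(z+y\notin E_h)\,dz-\int_{B'}\Pr_y(z+y\notin B)\,dz.\tag{6}$$

By (4), the sets $U_h$ with $|E_h|>2L^3|U_h|$ have total volume at most $|B'|/2$. Consider any other $h$ with $|U_h|>0$. Let $\alpha$ and $\beta$ be the radii of the balls with volumes $|E_h|$ and $|U_h|$. Then $\alpha\le2a$ and $\beta\ge e^{-4\ell/N}\alpha$.

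Let $z^*$ be uniform in $B_\beta$, and let $y^*$ be independent and uniform in the centered ball of volume $|Y|$. With probability at least $1/4$,
$$\|z^*\|\ge e^{-1/N}\beta\ge\alpha-\frac{10a\ell}N\qquad\text{and}\qquad\|y^*\|\ge15ab.$$
Independently, the cosine of their angle is at least $\sqrt{s/N}$ with probability at least $e^{-Cs}$, by Lemma 1(c). When all of this happens,
$$\|z^*+y^*\|\ge\|z^*\|+15ab\sqrt{s/N}=\|z^*\|+\frac{15a\ell}N>\alpha.$$
By Riesz's inequality, the term of $h$ in (6) is at least $\frac14e^{-Cs}|U_h|$. So the sum in (6) is at least $\frac18e^{-Cs}|B'|$.

For the last term of (6), fix $y\in B_{c_2b}$ and let $z$ be uniform in $B'$. Take $c_2\le1/2$. Since $b^2\le\ell/N$,
$$\|z+y\|^2\le1-\frac\ell{2N}+2c_2b\max\{T,0\},$$
where $T$ is the cosine of the angle between $z$ and $y$. So $z+y\notin B$ requires $T\ge\ell/(4Nc_2b)$, which has probability at most $e^{-s/(32c_2^2)}$. For small $c_2$ this is at most $\frac1{16}e^{-Cs}$. Hence
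$$\Phi(Y)\ge\tfrac1{16}L^{-2}e^{-Cs}\ge e^{-C_2s}.\qquad\square$$

We also need the probability that $Z$ is $q$ times as wide as usual.

**Lemma 13.** *There are constants $c_3,C_3>0$ with the following property. Let $q\ge1$, $\rho=qN/\tau$, $p=\frac12\exp(-3Nq\sqrt{\ln q})$ and $Y=Z\cap B_{C_3\rho}$. With probability at least $p/2$, both $|Y|\ge|B_{c_3\rho}|$ and $|Y|\ge p|Z|/3$.*

The proof is in Appendix B.

**Proof of Theorem 3.** For the upper bound, let $t$ be as in Lemma 7. If $t\ge t_0$, then $\lambda\ge n$, and Lemma 7 gives
$$O\left(\frac{n\lambda}{\varepsilon\ell\sqrt\kappa}+\frac\lambda\varepsilon\sqrt{\frac n\ell}\right)=O\left(\frac{M_2+M_1}\varepsilon\right).$$
If $t<t_0$, use Lemma 6. For $\lambda\le n$ it gives $O(n^{3/2}\sqrt{\ell+\lambda}/(\varepsilon\ell))$, as required. For $\lambda>n$ it gives $O(n\lambda/(\varepsilon\ell))$. This suffices because one of $\kappa$ and $n/\ell$ is at most $30t_0$.

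For the lower bound, put $s=\min\{\lambda,N\}/(4C_2)$. If $s<\ell$, then $M_2=O(M_1)$ and Lemma 9 is enough. Otherwise set
$$b=\frac\ell{\sqrt{Ns}},\qquad\rho=\frac{30ab}{c_3},\qquad q=\max\left\{1,\frac\lambda{12n\sqrt{\ln(2+\lambda/n)}}\right\},\qquad\tau=\frac{qN}\rho.$$
Since $\varepsilon$ is small, $C_3\rho\le c_2b$. Also $6Nq\sqrt{\ln q}\le\lambda/2$ and $C_2s\le\lambda/4$. If $\tau\ge4m$, then Lemmas 11–13 give
$$2e^{-\lambda}\ge\mathbb E\,\Phi(Z)\ge\frac p2\cdot\frac p3\cdot e^{-C_2s}\ge\frac{e^{-3\lambda/4}}{24}.$$
This is false for small $\delta$. Hence
$$m>\frac\tau4=\Omega\left(\frac{q\,n^{3/2}\sqrt{\min\{\lambda,n\}}}{\varepsilon\ell}\right).$$

For $\lambda\le n$, this is $\Omega(M_2/\varepsilon)$. For $\lambda>n$, it is $\Omega\big(n\lambda/(\varepsilon\ell\sqrt{\ln(2+\lambda/n)})\big)$, and taking the larger of this and the bound of Lemma 10 again gives $\Omega(M_2/\varepsilon)$. Lemma 9 supplies the term $M_1/\varepsilon$. □

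## 4. Related work

The sample bound of [18] was extended to classes of bounded doubling dimension [6], to log-concave distributions [1], and to all classes of VC-dimension $n$ [13]. Those papers do not study the length of the list.

Learning with a list, in the sense used here, is called *list replicability* and was introduced in [8,11]. Blondal et al. [3] study the shortest possible list for large-margin halfspaces. The closest results to ours are those of Chen et al. [9], who determine the tradeoff between list size and sample size for estimating coin biases up to polylogarithmic factors, and of Vander Woude et al. [20] on rounding. We know of no earlier tight tradeoff for halfspaces. The volume counts in Lemmas 10 and 12 are modeled on the Brunn–Minkowski argument of [20]. Riesz's inequality lets us apply that idea when a small part of each cell may be left uncovered.

In a different model of replicability, two runs share their random bits. Hopkins et al. [14] connect mean estimation in that model with isoperimetry. Larsen et al. [15] construct a finite class $H$ whose sample complexity in that model grows roughly as $(\log|H|)^{3/2}$; see also [21]. The device of drawing a second target consistent with the sample, used in Lemma 9, appears in [15]. The gain of $\sqrt n$ from rounding with Euclidean balls, which underlies Lemma 6, is familiar from random partitions [7].

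Covers of low multiplicity go back to Erdős and Rogers, and are treated on the sphere in [4]. Constructing them with the local lemma is due to Füredi and Kang [12].

Theorem 3 does not give matching bounds for lists shorter than $n^2$, and our learners are not computationally efficient.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $r\le\pi$,
$$\sigma(r)=\int_0^r\sin^{N-1}\theta\,d\theta\Big/\int_0^\pi\sin^{N-1}\theta\,d\theta.$$
The numerator is at most $r^N/N$ and the denominator is at least $2/N$. The second claim of (a) follows by substitution, since $\sin(z\theta)\le z\sin\theta$ when $z\ge1$ and $z\theta\le\pi$.

For (b), the open caps of radius $\zeta/2$ about the points are disjoint and lie in a cap of radius $R+\zeta/2$.

The upper bound in (c) is [2, Lemma 2.2]. For the lower bound, the density of $T$ at $y$ is at least $c\sqrt N(1-y^2)^{(N-3)/2}$. Integrate this over $[z,z+N^{-1/2}]$. □

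**Proof of Lemma 2.** Write $v_i$ as a positive multiple of $w+u_i$, where $u_i\perp w$. Then $\|u_i\|\le2D$ and $\|u_i-u_j\|\ge\angle(v_i,v_j)$.

Replace the uniform example by a standard Gaussian vector, and split it along $w$ and $w^\perp$. The measure in question is then $\Pr(|\xi_0|<X)$, where
$$X=\max\{0,u_1\cdot\xi,\dots,u_k\cdot\xi\}$$
and $\xi_0\in\mathbb R$, $\xi\in w^\perp$ are independent standard Gaussians. This probability is at most $\mathbb EX\le2D\sqrt{2\ln(k+1)}$.

If the $v_i$ are $\Delta$-separated, Sudakov's minoration gives $\mathbb EX\ge c\Delta\sqrt{\ln k}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,X\le\max_i\|u_i\|^2\le2\pi(\mathbb EX)^2$. (See [5] for both.) By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $c$. Hence $\Pr(|\xi_0|<X)\ge c\min\{1,\mathbb EX\}$. □

## Appendix B. Proof of Lemma 13

Let $\gamma$ be the centered Gaussian measure on $\mathbb R^N$ with covariance $(\rho^2/N)I$. Let $t_1,t_2,\dots$ be the distances of the hyperplanes from the origin, in units of $\rho/\sqrt N$. They form a Poisson process on $(0,\infty)$ of rate
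$$\frac{2\tau\rho\,\mathbb E\|x'\|}{\sqrt N}\le2Nq.$$
The cell $Z$ contains the intersection of the corresponding symmetric slabs. By Šidák's inequality,
$$-\ln\gamma(Z)\le\sum_i\psi(t_i),\qquad\text{where }\psi(t)=-\ln\Pr(|\xi_0|\le t)$$
and $\xi_0$ is standard normal. Note that $\int_z^\infty\psi\le Ce^{-z^2/2}$ for all $z\ge0$.

With probability at least $2p$, no $t_i$ is below $\sqrt{2\ln q}$. Conditionally on this, $\sum_i\psi(t_i)$ has expectation at most $2Nq\cdot C/q=2CN$. By Markov's inequality, $\gamma(Z)\ge e^{-4CN}$ with probability at least $p$.

For large $C_3$, the complement of $B_{C_3\rho}$ has $\gamma$-measure at most $2^{N/2}e^{-C_3^2N/4}\le\frac12e^{-4CN}$. The density of $\gamma$ is at most $e^{N/2}/|B_\rho|$. So with probability at least $p$,
$$|Y|\ge\tfrac12e^{-4CN-N/2}|B_\rho|\ge|B_{c_3\rho}|,$$
where $c_3$ does not depend on $C_3$.

By (5), and after increasing $C_3$ if necessary,
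$$\mathbb E|Z\setminus Y|\le e^{-\tau C_3\rho/3}\int_{\mathbb R^N} e^{-\tau\|y\|/3}\,dy=e^{-C_3qN/3}N!\,|B_{3/\tau}|\le e^{-C_3N/3}|B_{3\rho}|\le|B_{c_3\rho}|.$$
Thus $|Z\setminus Y|\le2|B_{c_3\rho}|/p$ except with probability $p/2$. Both bounds hold with probability at least $p/2$, and then $|Z|\le(1+2/p)|Y|\le3|Y|/p$. □

## References

[1] M.-F. Balcan, P.M. Long, Active and passive learning of linear separators under log-concave distributions, in: Proc. COLT, 2013.

[2] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge University Press, 1997.

[3] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak, Borsuk–Ulam and replicable learning of large-margin halfspaces, arXiv:2503.15294, 2025.

[4] K. Böröczky Jr., G. Wintsche, Covering the sphere by equal spherical balls, in: Discrete and Computational Geometry: The Goodman–Pollack Festschrift, Springer, 2003.

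[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[6] N.H. Bshouty, Y. Li, P.M. Long, Using the doubling dimension to analyze the generalization of learning algorithms, J. Comput. System Sci. 75 (2009) 323–335.

[7] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin, Approximating a finite metric by a small number of tree metrics, in: Proc. FOCS, 1998.

[8] Z. Chase, S. Moran, A. Yehudayoff, Replicability and stability in learning, arXiv:2304.03757, 2023.

[9] M. Chen, A. Bastan, A. Pavan, N.V. Vinodchandran, The price of list replicability: tight bounds for bias estimation, arXiv:2611.04532, 2026.

[10] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. EC-14 (1965) 326–334.

[11] P. Dixon, A. Pavan, J. Vander Woude, N.V. Vinodchandran, List and certificate complexities in replicable learning, in: Proc. NeurIPS, 2023.

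[12] Z. Füredi, J.-H. Kang, Covering the $n$-space by convex bodies and its chromatic number, Discrete Math. 308 (2008) 4495–4500.

[13] S. Hanneke, The optimal sample complexity of PAC learning, J. Mach. Learn. Res. 17 (38) (2016) 1–15.

[14] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye, Replicability in high dimensional statistics, in: Proc. FOCS, 2024.

[15] K.G. Larsen, M.E. Mathiasen, C. Pabbaraju, C. Svendsen, The sample complexity of replicable realizable PAC learning, arXiv:2602.19552, 2026.

[16] E.H. Lieb, M. Loss, Analysis, 2nd ed., American Mathematical Society, 2001.

[17] P.M. Long, On the sample complexity of PAC learning half-spaces against the uniform distribution, IEEE Trans. Neural Networks 6 (1995) 1556–1559.

[18] P.M. Long, An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution, Inform. Process. Lett. 87 (2003) 229–234.

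[19] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[20] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N.V. Vinodchandran, Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma, arXiv:2304.04837, 2023.

[21] G. Zhang, Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness, arXiv:2610.26944, 2026.
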